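# A short proof of submodularity and monotonicity in optimal dichotomous search

Claude

*Autonomous unpublished manuscript*

**Abstract**

An object hidden in one of $N$ ordered cells is to be found by left-or-right queries. A theorem of Hassin and Henig states that the weighted optimal cost is a submodular function of the ends of the remaining interval. It assumes submodular query costs satisfying a condition on three consecutive cells, and terminal costs that are nonnegative, nondecreasing and convex in the number of queries. We give a short proof. One lattice inequality supplies both the inductive step and the monotonicity of optimal queries, and the rest is an inspection of problems with at most three cells. The printed statement needs two repairs: two terms in one hypothesis must have their direction reversed, and the tacit assumption that query costs are nonnegative must be stated. We show by examples that neither repair can be omitted, and prove the repaired theorem over its whole range.

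*Keywords.* Dichotomous search, dynamic programming, submodularity, quadrangle inequality.

## 1. Introduction

An object is hidden in one of the cells $1,\dots,N$, and lies in cell $i$ with probability $p_i$. A query at $k$ tells the searcher whether $i\le k$, so the cells that remain possible always form an interval. Following Hassin and Henig [7], we speak of Problem $(m,n)$ when the ends of this interval are $m$ and $n$. The order of the pair records where the searcher stands: $m<n$ if the last query removed cells on the left, and $m>n$ if it removed cells on the right. Each query has a price, and a terminal cost is paid when one cell is left. A policy is optimal if its expected total payment is least.

When the only cost is a fixed price per query, the dynamic program of Gilbert and Moore [6] finds an optimal policy in $O(N^3)$ steps. Knuth [8] gained a factor of $N$ by showing that an optimal query moves with the ends of the interval. Yao [11] derived this monotonicity from the quadrangle inequality, that is, from submodularity of the optimal cost. Her method was extended by Wachs [10] and by Borchers and Gupta [3], and was related to totally monotone matrices by Bein et al. [2]. Fujiwara and Jacobs [5] studied the speed-up for general terminal costs. The main theorem of [7], Theorem 2.7 there, combines convex terminal costs with a query price that depends on the interval, its direction, the query and the time. We know of no proof at this generality other than the original one.

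This paper simplifies that proof. We keep its frame: downward induction on time, the standard reduction to unit squares (see also [4]), and a separate look at the squares that touch the diagonal. The change is to work with the cost before minimization, regarded as a function of both ends and the query together. This function is a sum of three submodular terms, so Topkis's argument that minimization preserves submodularity [9] applies. That argument is mentioned in [7] as a related principle but is not invoked there. It takes one line, which we include.

As a result, the proof does not distinguish which of two optimal queries is larger, as the proofs in [7] and [11] do. It treats both directions together, and monotonicity needs no calculation of its own. The computation (8)–(13) of [7] is replaced by the observation that the middle one of three cells always takes two queries to find. No outside result is used.

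Section 2 states the theorem, explains the two repairs, and derives monotonicity. Section 3 discusses particular models. The whole proof of the main theorem is in Section 4.

## 2. Properties of the solution

We write $\wedge$ and $\vee$ for minimum and maximum, taken coordinatewise on vectors. A set of integer vectors closed under both operations is a *lattice*. Any set defined by bounds on coordinates and on differences of two coordinates is a lattice. A function $f$ on a lattice is *submodular* if

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y)\qquad\text{for all }x,y. \tag{1}$$

A query $k$ is feasible in Problem $(m,n)$ if $(m,n,k)$ lies in one of the two lattices

$$\mathscr L^+=\{(m,n,k):1\le m\le k<n\le N\},\qquad \mathscr L^-=\{(m,n,k):1\le n\le k<m\le N\}.$$

Two problems have the *same direction* if both have $m<n$ or both have $m>n$.

As in [7], costs are weighted by probabilities:

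- $d^l(m,n,k)$ is the price of making the $l$th query at $k$ in Problem $(m,n)$, multiplied by the prior probability of the interval;
- $c_{l,i}$ is the terminal cost of finding the object in cell $i$ after $l$ queries, multiplied by $p_i$.

The proofs treat these simply as real numbers. For $0\le l\le N-1$, a problem reached after $l$ queries lies in the lattice

$$B_l=\{(m,n):1\le m,n\le N,\ |m-n|\le N-1-l\}.$$

The weighted optimal cost $G^l$ is defined on $B_l$ by

$$G^l(i,i)=c_{l,i},\qquad G^l(m,n)=\min_{k\text{ feasible}}H^l(m,n,k)\quad(m\ne n), \tag{2a}$$

where

$$H^l(m,n,k)=d^{l+1}(m,n,k)+G^{l+1}(k,\,m\wedge n)+G^{l+1}(k+1,\,m\vee n). \tag{2b}$$

This is recursion (2) of [7]. A minimizing $k$ is an *optimal query* at time $l$. For $x=(m,n)$ we abbreviate $(m,n,k)$ to $(x,k)$.

**Theorem 2.1** (Hassin and Henig [7], repaired). *Assume the following.*

(A0) *Every $d^l$ is nonnegative.*

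(A1) *Every $d^l$ is submodular on $\mathscr L^+$ and on $\mathscr L^-$.*

(A2) *For $2\le l\le N-2$, $1<i<N$, $y=(i,i)$, and $x$ equal to either $(i-1,i+1)$ or $(i+1,i-1)$,*

$$\begin{aligned}&d^l(x\wedge y,\,i-1)+d^l(x\vee y,\,i)\\&\qquad\le\min\{\,d^l(x,i-1)+d^{l+1}(i,i+1,i),\ \ d^l(x,i)+d^{l+1}(i,i-1,i-1)\,\}.\end{aligned}$$

(A3) *$2c_{l,i}\le c_{l-1,i}+c_{l+1,i}$ for $2\le l\le N-2$ and every $i$.*

(A4) *$0\le c_{1,i}\le c_{2,i}\le\dots\le c_{N-1,i}$ for every $i$.*

*Then $G^l$ is submodular on $B_l$ for $1\le l\le N-1$. Equivalently, for these $l$,*

$$G^l(m,n)+G^l(m+a,n+b)\le G^l(m,n+b)+G^l(m+a,n) \tag{3}$$

*whenever $a,b\ge0$ and both $(m,n+b)$ and $(m+a,n)$ belong to $B_l$.*

**Remark 2.2.** The conclusion is that of [7, Theorem 2.7], with the value $l=1$ added. Assumption (A1) is imposed there on $\mathscr L^+\cup\mathscr L^-$, and we need it only within each part. The two repairs are as follows.

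(i) Assumption (A0) is not listed in [7], but the last case of the proof there uses it. It cannot simply be dropped. The data $d\equiv-1$, $c\equiv0$ satisfy all the other assumptions and give $G^l(m,n)=-|m-n|$, which violates (3) at $m=n$, $a=b=1$.

(ii) For $x=(i-1,i+1)$, our (A2) is (A2.1) of [7]. For $x=(i+1,i-1)$ it is (A2.2), except that [7] prints $d^{l+1}(i+1,i,i)$ and $d^{l+1}(i-1,i,i-1)$ in place of $d^{l+1}(i,i+1,i)$ and $d^{l+1}(i,i-1,i-1)$. The printed terms have the opposite direction to the subproblems that (2b) produces, and Example 2.3 shows that the theorem is false with them. The correction is forced: when $c\equiv0$, (A2) is exactly (3) for $a=b=1$ and $|m-n|=1$.

**Example 2.3.** Let $N=5$ and $c\equiv0$. For every $l$, let $d^l(m,n,k)$ be $1$ if $k\ge4$ and $n\le4$, and $0$ otherwise. This is a nondecreasing function of $k$ times a nonincreasing function of $n$, so it is submodular on all of $\mathbb Z^3$. On feasible triples it equals $1$ exactly when $m=5$ and $k=4$.

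The left side of (A2.1) is always $0$. The left side of the printed (A2.2) is $0$ unless $i=4$, and in that case both sides equal $1$. Thus (A0) and all the printed assumptions hold. Problem $(5,3)$ is solved at no cost by querying first at $3$, and so

$$G^2(4,3)+G^2(5,4)=1>0=G^2(4,4)+G^2(5,3).$$

This violates (3) within the range asserted in [7].

The proof of Theorem 2.1 also yields an exact criterion. Call the instances of (3) with $l\ge1$, $a=b=1$ and $|m-n|\le1$ the *diagonal inequalities*. There are $O(N^2)$ of them, and they involve only problems with at most three cells.

**Proposition 2.4.** *Under* (A1) *alone, $G^1,\dots,G^{N-1}$ are all submodular if and only if the diagonal inequalities hold.*

Theorem 2.1 and Proposition 2.4 are proved in Section 4. The next result contains the Monotonicity Theorem of [7], which is the case $x=(m,n-1)$, $y=(m,n)$, with (A2) corrected as above.

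**Theorem 2.5.** *Assume* (A1)*, and either* (A2)–(A4) *or the diagonal inequalities. Let $0\le l\le N-2$, and let $x\le y$ be problems in $B_l$ with the same direction. If at time $l$ the query $j$ is optimal for $x$ and $k$ is optimal for $y$, then $j\wedge k$ is optimal for $x$ and $j\vee k$ is optimal for $y$.*

**Proof.** Adding a constant $K\ge0$ to all values of $d$ adds $K|m-n|$ to $G^l(m,n)$ and to $H^l(m,n,k)$, by induction in (2). This preserves the hypotheses and the optimal queries, so we may assume (A0). Then $G^{l+1}$ is submodular by Theorem 2.1 or Proposition 2.4, and Lemma 4.1 below applies. Since $x\wedge y=x$ and $x\vee y=y$, the two ends of (5) are equal. Hence $H^l(x,j\wedge k)=G^l(x)$ and $H^l(y,j\vee k)=G^l(y)$. □

**Corollary 2.6.** *Under the assumptions of Theorem 2.5, recursion* (2) *can be solved with $O(N^3)$ evaluations of* (2b).

**Proof.** This is Knuth's argument [8]. Fix $l$ and let $\kappa(x)$ be the largest optimal query for $x$. For $n\ge m+2$, Theorem 2.5 gives

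$$\kappa(m,n-1)\le\kappa(m,n)\le\kappa(m+1,n).$$

For fixed $n-m$, the sizes of these ranges have a telescoping sum, which is $O(N)$. For $m\ge n+2$ use the bounds $\kappa(m-1,n)$ and $\kappa(m,n+1)$ instead. Problems with two cells have only one feasible query. Finally, there are $O(N^2)$ pairs $(l,n-m)$. □

## 3. Applications

We indicate how the correction and the criterion bear on particular models.

**The models of Hassin and Henig** [7]. The printed and corrected forms of (A2) coincide whenever $d^l(i,i+1,i)=d^l(i+1,i,i)$ for all $l$ and $i$. This holds for any cost that ignores direction, including the deviation-dependent and position-dependent costs of [7]. It also holds for the reformulated travel costs of [7], where both sides vanish. The correction therefore changes nothing in these models.

**Decreasing query prices** (see Baer [1]). Let the $l$th query cost $\gamma_l\ge0$. We may take $d\equiv0$ and $c_{l,i}=p_i(\gamma_1+\dots+\gamma_l)$. If the prices decrease, then (A3) fails, but Proposition 2.4 still applies. The diagonal inequalities with $m=n$ hold because $\gamma_l\ge0$. By (2), those with $|m-n|=1$ read

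$$\gamma_l\,p_i\le\gamma_{l+1}\bigl(p_i+\min\{p_{i-1},p_{i+1}\}\bigr),\qquad 2\le l\le N-2,\quad 1<i<N. \tag{4}$$

Thus (4) is necessary and sufficient for submodularity of $G^1,\dots,G^{N-1}$, and it implies monotonicity. For discounted prices $\gamma_l=\beta^l$, it holds if adjacent probabilities differ by a factor of at most $\rho$ and $\beta\ge\rho/(1+\rho)$. Some restriction is needed, since Baer showed that monotonicity fails for $\beta=0.6$ and $p$ proportional to $(8,1,9,6)$.

**Parallel search.** It is remarked in [7] that the theorem carries over to a different recursion, in which $L$ queries are made per stage at a cost $C>0$ per stage. That extension is not part of Theorem 2.1, and it fails for $L\ge2$. One stage then resolves any problem with two or three cells, so at the start of a stage

$$G(i-1,i)+G(i,i+1)-G(i-1,i+1)-G(i,i)=Cp_i,$$

which violates (3) when $p_i>0$.

## 4. Proof of the main theorem

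The following lemma is Topkis's argument [9], applied to (2).

**Lemma 4.1.** *Assume* (A1)*, let $0\le l\le N-2$, and suppose that $G^{l+1}$ is submodular on $B_{l+1}$. Let $x,y\in B_l$ have the same direction, with optimal queries $j$ and $k$ respectively. Then*

$$G^l(x\wedge y)+G^l(x\vee y)\ \le\ H^l(x\wedge y,\,j\wedge k)+H^l(x\vee y,\,j\vee k)\ \le\ G^l(x)+G^l(y). \tag{5}$$

**Proof.** The feasible triples $(m,n,t)$ of the given direction with $(m,n)\in B_l$ form a lattice. So the middle expression is defined, and the first inequality follows from (2a).

Throughout this lattice the two subproblems in (2b) are $(t,m)$ and $(t+1,n)$, or throughout it they are $(t,n)$ and $(t+1,m)$. Each of these maps into $B_{l+1}$ commutes with $\wedge$ and $\vee$. Hence all three terms of $H^l$ are submodular, and the middle expression is at most $H^l(x,j)+H^l(y,k)=G^l(x)+G^l(y)$. □

**Proof of Theorem 2.1 and Proposition 2.4.** We use downward induction on $l$. The lattice $B_{N-1}$ is a chain, so every function on it is submodular. Let $1\le l\le N-2$ and suppose that $G^{l+1}$ is submodular.

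The rectangle whose corners appear in (3) lies in $B_l$, because the difference of the coordinates is extreme at $(m,n+b)$ and $(m+a,n)$. Summing (3) over the $ab$ unit squares of this rectangle gives (3) for the rectangle. It therefore suffices to prove (1) for $f=G^l$, $x=(m,n+1)$ and $y=(m+1,n)$.

If $|m-n|\ge2$, then $x$ and $y$ have the same direction, and Lemma 4.1 gives the inequality. So far only (A1) has been used. This proves sufficiency in Proposition 2.4, and necessity is immediate. It remains to check the diagonal inequalities.

*Three cells: $|m-n|=1$.* After exchanging the names $x$ and $y$ if necessary, $y=(i,i)$ and $x$ is $(i-1,i+1)$ or $(i+1,i-1)$. Since $x\in B_l$, we have $2\le l+1\le N-2$. Let $P\le Q$ be the two sides of (A2) at index $l+1$.

The problems $x\wedge y$ and $x\vee y$ have cells $\{i-1,i\}$ and $\{i,i+1\}$. Each is settled by its only feasible query, so

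$$G^l(x\wedge y)+G^l(x\vee y)=P+c_{l+1,i-1}+c_{l+1,i+1}+2c_{l+1,i}.$$

Problem $x$ has two policies, whose query costs are the two terms of the minimum $Q$. Both find the middle cell at time $l+2$, and each outer cell at time $l+1$ or $l+2$. By (A4),

$$G^l(x)+G^l(y)\ge Q+c_{l+1,i-1}+c_{l+1,i+1}+c_{l+2,i}+c_{l,i}.$$

Now (1) follows from $P\le Q$ and (A3).

*Two cells: $m=n$.* Each of $G^l(x)$ and $G^l(y)$ equals a query cost plus $c_{l+1,n}+c_{l+1,n+1}$. By (A0) and (A4), each is by itself at least $c_{l,n}+c_{l,n+1}=G^l(x\wedge y)+G^l(x\vee y)\ge0$, and (1) follows. □

## References

[1] M.B. Baer, Alphabetic coding with exponential costs, Inform. Process. Lett. 110 (2010) 139–142; arXiv:cs/0605099.

[2] W. Bein, M.J. Golin, L.L. Larmore and Y. Zhang, The Knuth–Yao quadrangle-inequality speedup is a consequence of total monotonicity, ACM Trans. Algorithms 6 (1) (2009).

[3] A. Borchers and P. Gupta, Extending the quadrangle inequality to speed-up dynamic programming, Inform. Process. Lett. 49 (1994) 287–290.

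[4] R.E. Burkard, B. Klinz and R. Rudolf, Perspectives of Monge properties in optimization, Discrete Appl. Math. 70 (1996) 95–161.

[5] H. Fujiwara and T. Jacobs, On the Huffman and alphabetic tree problem with general cost functions, Algorithmica 69 (2014) 582–604.

[6] E.N. Gilbert and E.F. Moore, Variable-length binary encodings, Bell System Tech. J. 38 (1959) 933–967.

[7] R. Hassin and M. Henig, Monotonicity and efficient computation of optimal dichotomous search, Discrete Appl. Math. 46 (1993) 221–234.

[8] D.E. Knuth, Optimum binary search trees, Acta Inform. 1 (1971) 14–25.

[9] D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.

[10] M.L. Wachs, On an efficient dynamic programming technique of F.F. Yao, J. Algorithms 10 (1989) 518–530.

[11] F.F. Yao, Efficient dynamic programming using quadrangle inequalities, in: Proceedings 12th Annual ACM Symposium on Theory of Computing (1980) 429–435.
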